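\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par\noindent{\it Proof.}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\dist}{{\rm dist}}

\begin{document}
\title{A Short Convergence Proof for the Proximal Linearized ADMM\\ in Nonconvex Nonsmooth Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Yashtini's theorem that the variable metric proximal linearized ADMM (PL-ADMM) with over-relaxation has a trajectory of finite length under the Kurdyka-{\L}ojasiewicz (K{\L}) property. We apply the desingularizing function to the sum of the squares of the remaining steps. This sum decreases by exactly one squared step per iteration, so the length telescopes directly and no merit function has to be constructed. The K{\L} property is needed only for the ordinary augmented Lagrangian, at one limit point. The same estimates yield boundedness and convergence rates. We also correct the parameter inequality that accompanies the original sufficient decrease assumption.
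\end{abstract}

\section{Introduction}

\subsection{History}
Convergence proofs for the nonconvex alternating direction method of multipliers (ADMM) usually follow the scheme of Attouch, Bolte, and Svaiter \cite{ABS} or of Bolte, Sabach, and Teboulle \cite{BST}. One finds a function that decreases sufficiently at every iteration, bounds its subgradients, and applies the K{\L} inequality to it. Li and Pong \cite{LP15} and Wang, Yin, and Zeng \cite{WYZ} analyzed ADMM in this way. With an over-relaxed multiplier step the augmented Lagrangian need not decrease. Gon\c{c}alves, Melo, and Monteiro \cite{GMM} restored monotonicity by adding weighted squares of the latest increments. Bo\c{t} and Nguyen \cite{BN} carried out a K{\L} analysis of such a regularized Lagrangian, and Yashtini \cite{Y} did so for the PL-ADMM.

Our argument has a different ancestor. In their work on parabolic equations, Feireisl and Simondon \cite[Lemma 7.1]{FS} deduced the integrability of a function $Z$ from a bound on a power of $\int_t^\infty Z^2$ in terms of $Z(t)$. We use a discrete form of this idea, for a general desingularizing function. In optimization, Qiu, Ma, Li, and Milzarek \cite{QMLM} used tails of error series to study non-descent methods for smooth problems. The closest recent work on ADMM is that of Lin, Yang, Chen, and Ma \cite{LYCM}, who bound the dual ascent cumulatively and require the K{\L} property only at one limit point. They treat a different, prox-regular class of problems, with the standard multiplier step and power desingularizing functions. Finally, the square root that we add to the desingularizing function corresponds to the known K{\L} rules for separable sums \cite{LP18,WW,XLP}. None of these results is invoked in our proofs.

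\subsection{The problem and the algorithm}
Let $f:\R^n\to\R\cup\{+\infty\}$, let $g:\R^n\to\R$ and $h:\R^m\to\R$ be differentiable, and let $A\in\R^{p\times n}$, $B\in\R^{p\times m}$, $c\in\R^p$. The problem is
\begin{equation}\label{OP}
\min_{x,y}\ f(x)+g(x)+h(y)\quad\text{s.t.}\quad Ax+By+c=0 .
\end{equation}
For $\alpha>0$ and $u=(x,y,z)$, we write its augmented Lagrangian as
\[
\cL(u)=f(x)+H(u),\qquad
H(u)=g(x)+h(y)+\langle z,Ax+By+c\rangle+\frac\alpha2\|Ax+By+c\|^2 .
\]
Fix $\beta\in(0,2)$ and symmetric positive semidefinite matrices $Q_1^k,Q_2^k$. Throughout, $u^k=(x^k,y^k,z^k)$, $k\ge0$, is any sequence satisfying the PL-ADMM recursion of \cite{Y}:
\begin{equation}\label{alg}
\begin{aligned}
x^{k+1}&\in\arg\min_x\ f(x)+\langle\nabla_xH(u^k),x-x^k\rangle+\tfrac12\|x-x^k\|^2_{Q_1^k},\\
y^{k+1}&\in\arg\min_y\ \langle\nabla h(y^k)+B^*z^k,y-y^k\rangle+\tfrac\alpha2\|Ax^{k+1}+By+c\|^2+\tfrac12\|y-y^k\|^2_{Q_2^k},\\
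z^{k+1}&=z^k+\alpha\beta(Ax^{k+1}+By^{k+1}+c).
\end{aligned}
\end{equation}

\subsection{Main contribution}
\begin{itemize}
\item Theorem \ref{conv} contains the convergence theorem \cite[Theorem 2]{Y}. It allows every $\beta\in(0,2)$, variable metrics, and an arbitrary desingularizing function. Its proof uses only Lemmas \ref{subgrad}--\ref{limit}.
\item Several steps of the proofs in \cite{BN,Y} disappear. We do not tune a regularized Lagrangian or estimate its subgradients along the iterates. We do not study the limit set or make the K{\L} inequality uniform on it. We also avoid the recursion between consecutive step lengths that underlies the abstract theorems of \cite{ABS,BST}.
\item The sufficient decrease assumption of \cite{Y} displays a parameter inequality and a decrease inequality. We prove the theorem under the decrease inequality, which is what \cite{Y} uses, and also under a corrected parameter inequality. The printed parameter inequality alone does not imply convergence (Remark \ref{param}).
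\item Boundedness (Theorem \ref{bdd}) and the rates (Theorem \ref{rate}) follow from the same estimates. Neither is needed for Theorem \ref{conv}.
\end{itemize}

\subsection{Notation}
Vector norms are Euclidean, $\|v\|_Q^2=\langle v,Qv\rangle$, and $P\succeq Q$ means that $P-Q$ is positive semidefinite. If $B\ne0$, then $\lambda$ is the smallest positive eigenvalue of $B^*B$, so that $\|B^*v\|\ge\sqrt\lambda\,\|v\|$ for $v\in{\rm Im}(B)$. For $k\ge1$ we put
\[
\Delta u^k=u^k-u^{k-1},\qquad d_k=\|\Delta u^k\|,\qquad \cL_k=\cL(u^k),
\]
and we use $\Delta$ in the same way for each block.

\subsection{Basic results on nonsmooth analysis}
We write $\partial$ for the limiting subdifferential. For a proper lower semicontinuous $\Phi$ we use three standard facts \cite[8.7, 8.8, 10.1]{RW}. A minimizer $v$ satisfies $0\in\partial\Phi(v)$. If $G$ is $C^1$, then $\partial(\Phi+G)=\partial\Phi+\nabla G$. If $v^k\to v$, $\Phi(v^k)\to\Phi(v)\in\R$, and $\dist(0,\partial\Phi(v^k))\to0$, then $0\in\partial\Phi(v)$. In particular,
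\begin{equation}\label{sum}
\partial\cL(u)=\nabla H(u)+\partial f(x)\times\{0\}\times\{0\}.
\end{equation}
We call $u$ a \emph{stationary point} of (\ref{OP}) if $0\in\partial\cL(u)$, that is,
\[
0\in\partial f(x)+\nabla g(x)+A^*z,\qquad \nabla h(y)+B^*z=0,\qquad Ax+By+c=0 .
\]
We also use the descent lemma: if $\nabla G$ is $L$-Lipschitz, then $G(v+w)\le G(v)+\langle\nabla G(v),w\rangle+\frac L2\|w\|^2$.

\subsection{The Kurdyka-{\L}ojasiewicz property}
\begin{definition}\label{KL}
A proper lower semicontinuous function $\Phi$ has the K{\L} property at $v^*\in{\rm dom}\,\partial\Phi$ if there are a neighborhood $U$ of $v^*$, a number $\eta>0$, and a continuous concave $\psi:[0,\eta)\to[0,\infty)$, with $\psi(0)=0$ and with a positive continuous derivative on $(0,\eta)$, such that
\[
\psi'\big(\Phi(v)-\Phi(v^*)\big)\,\dist(0,\partial\Phi(v))\ge1
\quad\text{whenever } v\in U \text{ and } 0<\Phi(v)-\Phi(v^*)<\eta .
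\]
The property holds with exponent $\theta\in[0,1)$ if one can take $\psi(s)=\bar c\,s^{1-\theta}$ with $\bar c>0$.
\end{definition}

\subsection{Organization}
Section \ref{s2} examines a single iteration. Section \ref{s3} sums over iterations, and Section \ref{s4} proves convergence and the rates. Section \ref{s5} contains closing comments.

\section{Properties of the Augmented Lagrangian}\label{s2}

\begin{assumption}\label{A1}
The function $f$ is proper and lower semicontinuous. The gradients $\nabla g$ and $\nabla h$ are Lipschitz with constants $L_g$ and $L_h$. Moreover, $q_i:=\sup_k\|Q_i^k\|<\infty$ for $i=1,2$.
\end{assumption}

This is a part of \cite[Assumption 1]{Y}. It implies that $\nabla H$ is Lipschitz and that $\cL_k$ is finite for $k\ge1$. The two estimates in this section are standard; compare \cite{GMM,BN,Y}.

\begin{lemma}\label{subgrad}{\bf (Subgradient bound)}
Under Assumption \ref{A1} there is $\rho>0$ such that $\dist(0,\partial\cL(u^k))\le\rho\,d_k$ for all $k\ge1$.
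\end{lemma}
\begin{proof}
The three updates in (\ref{alg}) give
\begin{align}
-Q_1^k\Delta x^{k+1}&\in\partial f(x^{k+1})+\nabla_xH(u^k),\nonumber\\
-(Q_2^k+\alpha B^*B)\Delta y^{k+1}&=\nabla_yH(x^{k+1},y^k,z^k),\label{yopt}\\
(\alpha\beta)^{-1}\Delta z^{k+1}&=\nabla_zH(u^{k+1}).\nonumber
\end{align}
The left sides are $O(d_{k+1})$. Since $\nabla H$ is Lipschitz, evaluating all its components at $u^{k+1}$ changes the right sides by $O(d_{k+1})$. Now use (\ref{sum}).
\end{proof}

\begin{lemma}\label{step}{\bf (Change of $\cL$ during one iteration)}
Under Assumption \ref{A1}, for $k\ge1$,
\[
\cL_{k+1}-\cL_k\le-\tfrac12\|\Delta x^{k+1}\|^2_{P_1^k}-\tfrac12\|\Delta y^{k+1}\|^2_{P_2^k}+\tfrac1{\alpha\beta}\|\Delta z^{k+1}\|^2,
\]
where $P_1^k=Q_1^k-\alpha A^*A-L_gI$ and $P_2^k=2Q_2^k+\alpha B^*B-L_hI$.
\end{lemma}
\begin{proof}
We omit the superscript $k+1$ on increments. By the descent lemma for $g$, the $x$ update changes $\cL$ by at most
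\[
\big[f(x^{k+1})-f(x^k)+\langle\nabla_xH(u^k),\Delta x\rangle\big]+\tfrac\alpha2\|A\Delta x\|^2+\tfrac{L_g}2\|\Delta x\|^2 .
\]
The bracket is at most $-\frac12\|\Delta x\|^2_{Q_1^k}$, because $x^k$ is a competitor in the $x$ subproblem. Likewise, the $y$ update changes $\cL$ by at most
\[
\langle\nabla_yH(x^{k+1},y^k,z^k),\Delta y\rangle+\tfrac\alpha2\|B\Delta y\|^2+\tfrac{L_h}2\|\Delta y\|^2,
\]
which equals $-\frac12\|\Delta y\|^2_{P_2^k}$ by (\ref{yopt}). The $z$ update adds exactly $\|\Delta z\|^2/(\alpha\beta)$.
\end{proof}

\section{Cumulative Descent}\label{s3}

The hypotheses of \cite{Y} are phrased in terms of the regularized Lagrangian
\[
\cR(x,y,z,y',z')=\cL(x,y,z)+a\|y-y'\|^2+b\|B^*(z-z')\|^2,\qquad \cR_k=\cR(u^k,y^{k-1},z^{k-1}),
\]
with particular weights $a,b\ge0$. We introduce it only to cover those hypotheses, and any nonnegative weights will do. Note that
\begin{equation}\label{RL}
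0\le\cR_k-\cL_k\le(a+b\|B\|^2)\,d_k^2 .
\end{equation}

\begin{assumption}\label{A2}{\bf (Sufficient decrease condition)}
There are $k_0\ge1$ and $\delta>0$ for which at least one of the following holds.
\begin{itemize}
\item[(i)] $\cR_{k+1}+\delta d_{k+1}^2\le\cR_k$ for all $k\ge k_0$.
\item[(ii)] $B\ne0$, ${\rm Im}(A)\cup\{c\}\subseteq{\rm Im}(B)$, and for all $k\ge k_0$
\[
P_1^k\succeq2\delta I,\qquad P_2^k\succeq2(\mu+2\delta)I,\qquad\text{where}\quad
\mu:=\frac{\beta(L_h+2q_2)^2}{\alpha\lambda(1-|1-\beta|)^2}.
\]
\end{itemize}
\end{assumption}

Alternative (i) is the decrease inequality displayed in \cite[Assumption 2(ii)]{Y}. Alternative (ii) can be checked from the data; Remark \ref{param} compares it with the parameter inequality in \cite{Y}.

\begin{lemma}\label{cum}{\bf (Cumulative descent)}
Under Assumptions \ref{A1} and \ref{A2} there are $\sigma,C>0$ such that
\begin{equation}\label{D}
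\cL_N+2\sigma\sum_{j=k}^Nd_j^2\le\cL_k+Cd_k^2\qquad\text{for all } N\ge k\ge k_0 .
\end{equation}
\end{lemma}
\begin{proof}
In case (i), sum the assumed inequality and use (\ref{RL}).

In case (ii), let $X,Y,Z,W$ be the $\ell^2$ norms of the sequences $\Delta x^j$, $\Delta y^j$, $\Delta z^j$, $B^*\Delta z^j$ over $k<j\le N$. The constants $C_i$ below do not depend on $k$ or $N$. Summing Lemma \ref{step} gives
\begin{equation}\label{XYZ}
\cL_N+\delta X^2+(\mu+2\delta)Y^2\le\cL_k+Z^2/(\alpha\beta).
\end{equation}
By (\ref{yopt}) and the $z$ update,
$B^*z^j=(1-\beta)B^*z^{j-1}-\beta\nabla h(y^{j-1})-\beta Q_2^{j-1}\Delta y^j$.
Subtracting two consecutive identities, as in \cite[Lemma 3.2]{GMM}, we get for $j\ge2$
\[
\|B^*\Delta z^j\|\le|1-\beta|\,\|B^*\Delta z^{j-1}\|+\beta(L_h+q_2)\|\Delta y^{j-1}\|+\beta q_2\|\Delta y^j\| .
\]
Take $\ell^2$ norms over $k<j\le N$. Shifting the index back by one adds at most $O(d_k)$ to such a norm, so the triangle inequality yields
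\[
(1-|1-\beta|)\,W\le\beta(L_h+2q_2)Y+C_1d_k .
\]
Each $\Delta z^j$ lies in ${\rm Im}(B)$, so $\sqrt\lambda\,Z\le W$. By Young's inequality,
\begin{equation}\label{Z}
Z^2/(\alpha\beta)\le(\sqrt\mu\,Y+C_2d_k)^2\le(\mu+\delta)Y^2+C_3d_k^2 .
\end{equation}
Thus (\ref{XYZ}) gives $\cL_N+\delta(X^2+Y^2)\le\cL_k+C_3d_k^2$. By (\ref{Z}) again, $\sum_{j=k}^Nd_j^2\le C_4(X^2+Y^2+d_k^2)$. Hence (\ref{D}) holds with $2\sigma=\delta/C_4$ and $C=C_3+\delta$.
\end{proof}

From now on Assumption \ref{A2} is used only through (\ref{D}).

\begin{lemma}\label{limit}{\bf (Tail bound and limit points)}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $u^*$ be a limit point of $\{u^k\}$. Then $\cL(u^*)$ is finite, and
\begin{equation}\label{tail}
2t_k\le\cE_k+Cd_k^2\quad(k\ge k_0),\qquad\text{where}\quad t_k:=\sigma\sum_{j\ge k}d_j^2,\quad \cE_k:=\cL_k-\cL(u^*).
\end{equation}
In particular, $t_k\to0$ and $d_k\to0$. Moreover, $\cE_k\to0$ along every subsequence that converges to $u^*$, and $u^*$ is stationary.
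\end{lemma}
\begin{proof}
In (\ref{D}), let $N\to\infty$ along a subsequence converging to $u^*$. Since $\cL$ is proper and lower semicontinuous, $\cL(u^*)$ is finite and (\ref{tail}) holds.

If $u^k\to u^*$ along a subsequence, then also $u^{k-1}\to u^*$. Using $x^*$ as a competitor in the $x$ subproblem gives
\[
f(x^k)\le f(x^*)+\langle\nabla_xH(u^{k-1}),x^*-x^k\rangle+\tfrac{q_1}2\|x^*-x^{k-1}\|^2=f(x^*)+o(1).
\]
With lower semicontinuity, this shows $\cE_k\to0$ along the subsequence. Lemma \ref{subgrad} then gives $0\in\partial\cL(u^*)$.
\end{proof}

The rest of this section is not needed for the proof of Theorem \ref{conv}.

\begin{remark}\label{param}\rm
The parameter inequality printed in \cite[Assumption 2(ii)]{Y} asks that, for some $r>1$, the numbers
\begin{equation}\label{printed}
\|Q_1^k\|-\alpha\|A\|^2-L_g\qquad\text{and}\qquad\big(\|Q_2^k\|+\alpha\lambda-L_h\big)-r\Theta
\end{equation}
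eventually exceed a positive constant, where
\[
\Theta=\frac{2\beta\big((L_h+q_2)^2+q_2^2\big)}{\alpha\lambda(1-|1-\beta|)^2}.
\]
The decrease inequality is presented there as a consequence.
\begin{itemize}
\item[(i)] That derivation takes $B$ injective and needs two corrections. The norms $\|Q_i^k\|$ must be smallest eigenvalues. Also, the parenthesis in (\ref{printed}) must carry the factor $\frac12$ that appears in the proof, but not in the statement, of \cite[Lemma 6]{Y}. Since $\mu\le\Theta$, the corrected condition implies the matrix inequalities in Assumption \ref{A2}(ii). If $Q_2^k\equiv0$, then $2\mu=\Theta$, so they follow even without the factor $\frac12$.
\item[(ii)] Some correction is necessary. In one dimension, take $A=B=1$, $c=0$, $g(x)=x^2/2$, $h=0$, and let $f$ be the indicator function of $\{-17,17\}$. Choose
\[
\alpha=5,\quad\beta=1,\quad Q_1^k=25/4,\quad Q_2^k=3,\quad r=21/20 .
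\]
Then \cite[Assumption 1]{Y} holds, and the numbers in (\ref{printed}) are $1/4$ and $11/25$. The function $\cR$ is semialgebraic, hence K{\L} \cite{ABS}. Start at $u^0=(17,-5,30)$, where $\nabla_xH=107$. The $x$ objective is $0$ at $17$ and $-51/2$ at $-17$, so $x^1=-17$. The $y$ update solves $30+5(y-17)+3(y+5)=0$, so $y^1=5$ and $z^1=-30$. By symmetry $u^k=(-1)^ku^0$, which is bounded and does not converge.
\end{itemize}
\end{remark}

The next theorem supplies a limit point. Its proof borrows the telescoping of $\|z^k\|^2$ from \cite[Lemma 3.8]{GMM} and the comparison with a feasible point from \cite{WYZ}.

\begin{theorem}\label{bdd}{\bf (Bounded sequence)}
Let Assumptions \ref{A1} and \ref{A2} hold. Suppose that $f+g$ is coercive, $h$ is bounded below, $B$ is injective, and ${\rm Im}(A)\cup\{c\}\subseteq{\rm Im}(B)$. Then $\{u^k\}$ is bounded.
\end{theorem}
\begin{proof}
The number $M=\inf(f+g)+\inf h$ is finite, and
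\[
\cL_N\ge M+\frac{\langle z^N,\Delta z^N\rangle}{\alpha\beta}\ge M+\frac{\|z^N\|^2-\|z^{N-1}\|^2}{2\alpha\beta}.
\]
The last numerator exceeds $-1$ for infinitely many $N$, because $\|z^N\|^2\ge0$. So (\ref{D}) with $k=k_0$ gives $\sum d_j^2<\infty$, as well as $\sup_{N\ge1}\cL_N<\infty$.

Write $Ax^k+By^k+c=Bw^k$. Then $w^k\to0$, and Lemma \ref{subgrad} gives $\nabla h(y^k)+B^*z^k\to0$. By the descent lemma,
\[
\inf h\le h(y^k-w^k)\le h(y^k)+\langle z^k,Bw^k\rangle+o(1)\le\cL_k-(f+g)(x^k)+o(1).
\]
Coercivity now bounds $x^k$. Hence $By^k$, $y^k$, $\nabla h(y^k)$, and $B^*z^k$ are bounded in turn. Finally $z^k-z^0\in{\rm Im}(B)$, so $z^k$ is bounded.
\end{proof}

\section{Convergence and Convergence Rates}\label{s4}

\begin{theorem}\label{conv}{\bf (Convergence)}
Let Assumptions \ref{A1} and \ref{A2} hold. Suppose that either
\begin{itemize}
\item[(a)] $\cL$ has the K{\L} property at some limit point $u^*$ of $\{u^k\}$, or
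\item[(b)] as in \cite[Theorem 2]{Y}, $\{u^k\}$ is bounded and $\cR$ has the K{\L} property at the limit points of $\{(u^k,y^{k-1},z^{k-1})\}$.
\end{itemize}
Then
\[
\sum_{k\ge1}\big(\|\Delta x^k\|+\|\Delta y^k\|+\|\Delta z^k\|\big)<\infty,
\]
and $\{u^k\}$ converges to a stationary point of (\ref{OP}).
\end{theorem}
\begin{proof}
First, (b) implies (a). Take any limit point $u^*$. Since $d_k\to0$, the function $\cR$ has the K{\L} property at $(u^*,y^*,z^*)$. At points with $y'=y$ and $z'=z$ we have $\cR=\cL$ and $\partial\cR=\partial\cL\times\{(0,0)\}$. So $\cL$ has the K{\L} property at $u^*$, with the same $\psi$.

Now assume (a), with $U,\eta,\psi$ as in Definition \ref{KL}. We may suppose that all $t_k>0$, since otherwise the sequence is eventually equal to the stationary point $u^*$. By Lemma \ref{limit} there are $\epsilon>0$ and $k_1\ge k_0$ such that $u^k\in U$ and $\cE_k<\eta$ whenever
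\begin{equation}\label{near}
k\ge k_1\quad\text{and}\quad\|u^k-u^*\|<2\epsilon .
\end{equation}
Increase $k_1$ so that $d_k<\epsilon$ and $t_k<\eta$ for all $k\ge k_1$. Define the concave function
\[
\varphi(t)=\rho\,\psi(t)+2\sqrt{Ct},\qquad\text{so that}\qquad\varphi'(t)=\rho\,\psi'(t)+\sqrt{C/t}.
\]
Every $k$ that satisfies (\ref{near}) also satisfies
\begin{equation}\label{key}
\varphi'(t_k)\,d_k\ge1 .
\end{equation}
Indeed, if $t_k\le Cd_k^2$, the square root term alone gives this. Otherwise (\ref{tail}) gives $\cE_k>t_k$, and the K{\L} inequality with Lemma \ref{subgrad} yields $1\le\rho\,\psi'(\cE_k)d_k\le\rho\,\psi'(t_k)d_k$.

Multiply (\ref{key}) by $\sigma d_k$. Since $\sigma d_k^2=t_k-t_{k+1}$ and $\varphi$ is concave,
\begin{equation}\label{tele}
\sigma d_k\le\varphi'(t_k)(t_k-t_{k+1})\le\varphi(t_k)-\varphi(t_{k+1}).
\end{equation}

We finish with the usual trapping argument (compare \cite{ABS}). Choose $K\ge k_1$ such that $\|u^K-u^*\|+\varphi(t_K)/\sigma<\epsilon$. If (\ref{near}) holds for $k=K,\dots,N$, then summing (\ref{tele}) gives
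\[
\|u^{N+1}-u^*\|\le\|u^K-u^*\|+\varphi(t_K)/\sigma+d_{N+1}<2\epsilon .
\]
By induction, (\ref{near}), (\ref{key}), and (\ref{tele}) hold for all $k\ge K$. Therefore
\begin{equation}\label{length}
\sum_{j\ge k}d_j\le\varphi(t_k)/\sigma\qquad(k\ge K).
\end{equation}
The sequence has finite length and so converges. Its limit is $u^*$, which is stationary by Lemma \ref{limit}.
\end{proof}

The orders of convergence in \cite[Theorems 3 and 4]{Y} can be read from (\ref{key}) and (\ref{length}).

\begin{theorem}\label{rate}{\bf (Convergence rates)}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $u^*$ be a limit point of $\{u^k\}$. Suppose that $\cL$ at $u^*$, or $\cR$ at $(u^*,y^*,z^*)$, has the K{\L} property with exponent $\theta\in(0,1)$. Put $e_k=|\cL_k-\cL(u^*)|+|\cR_k-\cL(u^*)|$.
\begin{itemize}
\item[(a)] If $\theta\le1/2$, then $\|u^k-u^*\|+e_k=O(\tau^k)$ for some $\tau\in(0,1)$.
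\item[(b)] If $\theta>1/2$, then $\|u^k-u^*\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big)$ and $e_k=O\big(k^{-\frac1{2\theta-1}}\big)$.
\end{itemize}
\end{theorem}
\begin{proof}
As in the previous proof, $\cL$ has exponent $\theta$ at $u^*$, and we may suppose that all $t_k>0$. Let $\vartheta=\max\{\theta,1/2\}$. As $t\to0$ we have $\varphi(t)=O(t^{1-\vartheta})$ and $\varphi'(t)=O(t^{-\vartheta})$. By (\ref{length}) and (\ref{key}), there is $\kappa>0$ such that for large $k$
\[
\|u^k-u^*\|=O(t_k^{1-\vartheta}),\qquad t_k-t_{k+1}=\sigma d_k^2\ge\kappa\,t_k^{2\vartheta}.
\]
Also $-Cd_k^2\le\cE_k\le O(d_k^{1/\theta})$, by (\ref{tail}) and by the K{\L} inequality with Lemma \ref{subgrad}. Finally, $\cR_k-\cL_k=O(t_k)$ by (\ref{RL}).

(a) Here $t_{k+1}\le(1-\kappa)t_k$ and $e_k=O(t_k)$, which proves the claim.

(b) The convexity of $t\mapsto t^{1-2\theta}$ gives
\[
t_{k+1}^{1-2\theta}-t_k^{1-2\theta}\ge(2\theta-1)\,t_k^{-2\theta}(t_k-t_{k+1})\ge(2\theta-1)\kappa .
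\]
Hence $t_k=O(k^{-1/(2\theta-1)})$, and it only remains to bound $\cE_k$ from above. Choose $j\in[k/2,k]$ with the smallest $d_j$. Then $d_j^2=O(t_{\lceil k/2\rceil}/k)=O(k^{-2\theta/(2\theta-1)})$. By (\ref{D}),
\[
\cE_k\le\cE_j+Cd_j^2\le O(d_j^{1/\theta})=O(k^{-1/(2\theta-1)}),
\]
as required.
\end{proof}

\begin{remark}\rm
The case $\theta=0$, for which \cite{Y} states finite termination, cannot occur when $B\ne0$. Let $u^*$ be stationary, let $Bv\ne0$, and put $u_s=(x^*,y^*+s^2v,z^*+sBv)$. Then $\cL(u_s)-\cL(u^*)=s^3\|Bv\|^2+O(s^4)$ is positive for small $s>0$. The subgradient $\nabla H(u_s)-\nabla H(u^*)\in\partial\cL(u_s)$ tends to zero as $s\to0$. This excludes exponent $0$ for $\cL$, and hence for $\cR$.
\end{remark}

\section{Concluding Remarks}\label{s5}
The convergence of the PL-ADMM rests on the subgradient bound, the cumulative inequality (\ref{D}), and the continuity of $\cL$ along convergent subsequences. Over-relaxation and the variable metric are handled by one triangle inequality in $\ell^2$. They leave behind the boundary term $Cd_k^2$, whose coefficient never has to be computed because the square root in $\varphi$ absorbs it. The proof of Theorem \ref{conv}(a) uses nothing else about the algorithm, so it applies to any sequence with these three properties.

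\end{document}
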